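\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\sig}{\mathrm{Sig}}
\newcommand{\Erel}{\mathcal E_{\mathrm{rel}}}
\newcommand{\dd}{\mathrm d}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp minimax rates for signature kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression with the signature kernel estimates $\E[Y|X]$ from $N$ observations of a path $X$ and a response $Y$. Bayer and Kellermann proved an excess risk bound of order $N^{-1/2}$, with Brownian paths as the motivating case. We show that for time-augmented fractional Brownian motion in $\R^d$, with any Hurst index $H\in(1/4,1)$, the method attains the rate
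$N^{-1}\exp((\theta+o(1))\log N/\log\log N)$,
and that no estimator has a smaller constant $\theta$. The constant is explicit and has a phase transition at $H=1/2$. For scalar Brownian motion it is the logarithm of the golden ratio. The noise needs only a bounded conditional variance, and the result extends to targets outside the RKHS. It rests on sharp eigenvalue asymptotics for the signature kernel. We also obtain nearly parametric rates for non-Gaussian paths.
\end{abstract}

\tableofcontents

\section{Introduction}

The signature $\sig(\mathbf x)$ of a path $\mathbf x$ on $[0,T]$ lists the iterated integrals
\[
\sig^w(\mathbf x)=\int_{0<t_1<\dots<t_n<T}\dd\mathbf x^{i_1}_{t_1}\cdots\dd\mathbf x^{i_n}_{t_n},\qquad w=i_1\cdots i_n .
\]
The inner product of two signatures is the signature kernel $k$ of Kir\'aly and Oberhauser \cite{KO}. Its reproducing kernel Hilbert space (RKHS) $\mc H$ consists of linear functionals of the signature.

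Let $X$ be a random time-augmented path and $Y$ a real response. From i.i.d.\ copies $(X_i,Y_i)_{i\le N}$, the regression function $f^*(\mathbf x)=\E[Y|X=\mathbf x]$ is estimated by
\[
f_N^\lambda=\operatorname*{arg\,min}_{f\in\mc H}\ \frac1N\sum_{i\le N}(Y_i-f(X_i))^2+\lambda\|f\|_{\mc H}^2 .
\]
The error criterion is the excess risk $\Erel[f]=\|f-f^*\|_{L^2}^2$, where $L^2$ refers to the law of $X$.

Regression on truncated signatures is analyzed in \cite{Fer,HSSWZ}. Bayer and Kellermann \cite{BK} treat the full kernel, which is unbounded. Suppose that $f^*\in\mc H$, that $k(X,X)$ has $m\ge3$ moments, and that the noise has $m$ bounded conditional moments. Their Theorem 24 gives, for $\lambda\asymp N^{-1/2}$ and large $N$,
\begin{equation}\label{eq:BK}
\Erel[f_N^\lambda]\le C\sqrt{\log(c/\eta)/N}\quad\text{with probability at least }1-\eta .
\end{equation}
As in the classical theory \cite{CDV}, faster rates require knowledge of the eigenvalues of the kernel. In \cite{BK} these are found only for the It\^o signature of Brownian motion without time augmentation.

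The closest later work is by Xodarev \cite{Xod}, who obtains the rate $N^{-1+o(1)}$ for ridge regression on signature features of scalar time-augmented fractional Brownian motion. To compare rates of this kind, write
\[
r_N(u)=\frac1N\exp\Big(u\,\frac{\log N}{\log\log N}\Big).
\]
The argument of \cite{Xod} balances a variance $2^M/N$ against the energy of the signature above level $M$. For $H\ge1/2$ this balance yields $r_N(\log2+o(1))$. The lower bound given there concerns a larger class of targets, and on the RKHS ball it is conditional on a conjectured spectral gap. We determine the optimal constant, without such a condition and in every dimension.

\paragraph{Fractional Brownian case}
Let $X$ be time-augmented fractional Brownian motion in $\R^d$ with Hurst index $H\in(1/4,1)$. Define $\theta=\theta(H,d)>0$ by
\begin{equation}\label{eq:theta}
\begin{aligned}
e^{-2\theta}+d\,e^{-2H\theta}&=1&&\text{if }H\le1/2,\\
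e^{-(2H+1)\theta}+e^{-\theta}+(d-1)e^{-2H\theta}&=1&&\text{if }H\ge1/2.
\end{aligned}
\end{equation}
Our main result, Theorem \ref{thm:main}, shows that $\lambda=1/N$ gives
\[
\Erel[f_N^\lambda]\le r_N(\theta+o(1))
\]
with probability tending to one, uniformly on balls of $\mc H$, and that no estimator achieves a smaller constant. For targets of smoothness $s\in(0,2]$ the optimal constant is $\theta/s$. The range $s<1$ includes targets outside $\mc H$. For Brownian motion,
\[
\theta(1/2,d)=\log\rho,\qquad \rho=\tfrac12\big(d+\sqrt{d^2+4}\big).
\]

\paragraph{Non-Gaussian case}
The rate $r_N(\log\rho+o(1))$ holds uniformly over It\^o processes with bounded coefficients. The rate $N^{-1+o(1)}$ holds whenever the expected signature has infinite radius of convergence (Theorem \ref{thm:general}). Some hypothesis beyond kernel moments is needed: under those alone, the order $N^{-1/2}$ cannot be improved uniformly for $d\ge2$ (Proposition \ref{prop:slow}).

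\medskip
The main new ingredient is the eigenvalue asymptotics of Theorem \ref{thm:spectrum}. Its upper bound builds on the use of greedy partitions and Borell's inequality by Cass, Litterer and Lyons \cite{CLL}. The passage from eigenvalues to risk uses known methods: the error decomposition of \cite{CDV}, powers of the kernel as in \cite{FS}, and hypercontractivity in place of boundedness as in \cite{MMM,Xod}. Section \ref{sec:setup} fixes the setting, Section \ref{sec:results} states the results, and the appendix contains the proofs.

\section{Signatures, kernels and fractional Brownian paths}\label{sec:setup}

\subsection{Signatures of rough paths}
Fix $d\ge1$ and $T>0$. Paths are geometric rough paths in $\R^{1+d}$ whose coordinate $0$ is time; see \cite{FV}. Words are formed from the \emph{time letter} $0$ and the \emph{space letters} $1,\dots,d$. A word $w$ has $a(w)$ time letters and $b(w)$ space letters. Its \emph{weight} is $2a(w)+b(w)$. There are at most $\rho^n$ words of weight $n$, since $\rho^2=d\rho+1$.

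Let $\mc F$ be the Hilbert space with the words as orthonormal basis, and let $|\cdot|$ be its norm. We write $y^{(n)}$ for level $n$ of $y$, and denote the concatenation product by juxtaposition. A matrix $M$ induces the algebra morphism $\Gamma(M)=\bigoplus_nM^{\otimes n}$, and $\sig(M\mathbf x)=\Gamma(M)\sig(\mathbf x)$.

We use Chen's identity and the shuffle identity freely. By factorial decay \cite[Theorem 2.2.1]{Lyo}, $|\sig(\mathbf x)|$ is bounded in terms of $p$, $d$ and the homogeneous $p$-variation norm of $\mathbf x$. That norm is at most a constant times the sum of the total variation of coordinate $0$ and the $p$-variation norm of the space part \cite[Section 9.4]{FV}.

\subsection{Ridge regression in the signature RKHS}
Put $S=\sig(X)$ and $f_c=\langle c,\sig(\cdot)\rangle$. Then $\mc H=\{f_c:c\in\mc F\}$ and $\|f\|_{\mc H}=\min\{|c|:f_c=f\}$. In all our settings $\E|S|^2<\infty$. Let $\Sigma=\E[S\otimes S]$, and let $\widehat\Sigma$ be its empirical version. Then
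\[
f_N^\lambda=f_{\hat c},\qquad \hat c=(\widehat\Sigma+\lambda)^{-1}\frac1N\sum_{i\le N}Y_i\,\sig(X_i).
\]
The integral operator $\mc T$ of $k$ on $L^2$ satisfies $\langle f,\mc Tf\rangle=|\E[f(X)S]|^2$. It has the same positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ as $\Sigma$. Let $\varphi_j$ be corresponding orthonormal eigenfunctions, and set
\[
n(\lambda)=\#\{j:\mu_j\ge\lambda\},\qquad \mc N(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda}\ge\frac{n(\lambda)}2 .
\]
The operator $\Sigma(\Sigma+\lambda)^{-1}$ is bounded above by both $1$ and $\Sigma/\lambda$. Taking its trace in a basis adapted to a finite-dimensional subspace $E\subset\mc F$ gives
\begin{equation}\label{eq:width}
\mc N(\lambda)\le\dim E+\lambda^{-1}\E\operatorname{dist}(S,E)^2 .
\end{equation}
Smoothness of the target is measured by the classes
\[
\mc B_s(R)=\Big\{\sum_jx_j\varphi_j:\ \sum_j\mu_j^{-s}x_j^2\le R^2\Big\}.
\]
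Up to almost sure equality, $\mc B_1(R)$ is the ball of radius $R$ in $\mc H$.

\subsection{Fractional Brownian motion}
Let $B$ have $d$ independent fractional Brownian components with index $H\in(1/4,1)$. Let $\mathbf B$ be its canonical lift, which is $\alpha$-H\"older for $\alpha<H$ \cite[Chapter 15]{FV}. The Cameron--Martin space $\mc K$ consists of the real paths
\[
h_t=c_H\int_\R(e^{\mathrm it\xi}-1)|\xi|^{-H-1/2}\phi(\xi)\,\dd\xi,\qquad t\in[0,T],
\]
with $\|h\|_{\mc K}$ the least possible $\|\phi\|_{L^2(\R)}$. We need four standard facts.

\begin{enumerate}
\item[(F1)] If $h\in C_c^\infty(\R;\R^d)$, $h_0=0$ and $\delta>0$, then $\|h\|_{\mc K}^2\le C\delta^{-2H-1}\int(|h|^2+\delta^4|\ddot h|^2)$. This follows from $|\delta\xi|^{2H+1}\le1+|\delta\xi|^4$.

\item[(F2)] If $H>1/2$, then $\mathsf e_h([0,T])\le C\|h\|_{\mc K}^2$, where
\[
\mathsf e_h(I)=\int_I|\dot h|^2+\iint_{I^2}\frac{|\dot h_t-\dot h_u|^2}{|t-u|^{2H}}\,\dd t\,\dd u .
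\]
For the first term, $|\xi|^{1/2-H}\phi$ is integrable on $|\xi|\le1$ and square integrable elsewhere. For the second, use Plancherel's identity and $\int|e^{\mathrm iu\xi}-1|^2|u|^{-2H}\dd u=C|\xi|^{2H-1}$.

\item[(F3)] If $H\le1/2$ and $1/q=H+1/2$, then $\|h\|_{q\text{-var}}\le C\|h\|_{\mc K}$ \cite{FGGR}. For almost every $\omega$, $\mathbf B(\omega+h)$ is the translate of $\mathbf B(\omega)$ by $h$, simultaneously for all $h\in\mc K$ \cite[Lemma 15.58]{FV}. For $1/H<p<4$ and every interval $J$, \cite[Lemma 3.1]{CLL} then gives
\[
\|\mathbf B(\omega+h)\|_{p\text{-var};J}\le C\big(\|\mathbf B(\omega)\|_{p\text{-var};J}+\|h\|_{q\text{-var};J}\big).
\]

\item[(F4)] If a set $\mc A$ of paths has probability at least $1/2$, then $\mc A+\{h:\|h\|_{\mc K}\le u\}$ has inner probability at least $1-e^{-u^2/2}$ \cite{Bor}.
\end{enumerate}

\section{Sharp guarantees for the spectrum and the finite-sample error}\label{sec:results}

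\subsection{Analysis of the spectrum}
Set
\[
\beta_1=\min(H,1/2),\qquad\beta_0=1+H-\beta_1,\qquad\beta_2=\dots=\beta_d=H .
\]
Both cases of \eqref{eq:theta} then read $\sum_{i=0}^de^{-2\theta\beta_i}=1$.

\begin{theorem}\label{thm:spectrum}
Let $X$ be time-augmented fractional Brownian motion with $H\in(1/4,1)$. As $L\to\infty$,
\[
\log n(e^{-L})\sim\log\mc N(e^{-L})\sim\theta\,\frac L{\log L}.
\]
In particular, $\log(1/\mu_j)\sim\theta^{-1}\log j\,\log\log j$.
\end{theorem}

\begin{remark}
On an interval of length $1/L$, time and space have sizes $L^{-1}$ and $L^{-H}$. This suggests the first equation in \eqref{eq:theta} for all $H$. For $H>1/2$ the true constant is strictly larger. Paths with a drift of size $\sqrt L$ have probability $e^{-O(L)}$, so they affect eigenvalues of size $e^{-L}$. Such a drift shears a box with sides $L^{-1},L^{-H}$ into a parallelogram with sides $L^{-1/2},L^{-H-1/2}$.
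\end{remark}

For Brownian motion there is a finer description, proved independently of Theorem \ref{thm:spectrum}. It extends the eigenvalue computation behind \cite[Corollary 12]{BK} to time-augmented paths. Let $I_n$ be the modified Bessel function, and define $F_n$ by $\sum_nF_nx^n=(1-x^2)/(1-dx-x^2)$. Thus $F_n\asymp\rho^n$, and for $d=1$ the numbers $F_1,F_2,\dots$ are the Fibonacci numbers.

\begin{proposition}\label{prop:bessel}
Let $H=1/2$. The kernel of the time-augmented It\^o signature has eigenvalues $I_n(2T)$, $n\ge0$, with multiplicities $F_n$. For the geometric (Stratonovich) signature there is $C=C(d)$ such that
\[
I_n(2T/C)\le\mu_j\le I_n(2CT)\qquad\text{if }F_0+\dots+F_{n-1}<j\le F_0+\dots+F_n .
\]
\end{proposition}

\subsection{Finite-sample analysis for fractional Brownian paths}

\begin{assumption}\label{ass:noise}
For an integer $m\ge2$ and some $\sigma>0$, almost surely $\E[|Y-f^*(X)|^m\,|\,X]\le\sigma^m$.
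\end{assumption}

\begin{theorem}\label{thm:main}
Let $X$ be time-augmented fractional Brownian motion with $H\in(1/4,1)$. Let $s\in(0,2]$ and $\eps,A,R,\sigma>0$, and put $\lambda_N=N^{-1/s}$.
\begin{enumerate}
\item[(i)] Let $f^*\in\mc B_s(R)$ and let Assumption \ref{ass:noise} hold. For $N\ge N_0(H,d,T,s,m,\eps,A)$ and $\eta\in[N^{-A},1)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:main1}
\Erel[f_N^{\lambda_N}]\le\frac{18R^2}N+\frac{\sigma^2}\eta\,r_N\Big(\frac\theta s+\eps\Big).
\end{equation}
If $m\ge3$, then also, with probability at least $1-\eta$,
\begin{equation}\label{eq:main2}
\Erel[f_N^{\lambda_N}]\le\frac{18R^2}N+\sigma^2r_N\Big(\frac\theta s+\eps\Big)+\frac{\sigma^2N^{-1+\eps}}{(\eta N^{m/2-1})^{2/m}} .
\end{equation}
\item[(ii)] Let $Y-f^*(X)$ be centered Gaussian with variance $\sigma^2$, independent of $X$. With the infimum taken over all estimators,
\[
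\lim_{N\to\infty}\ \inf_{\hat f}\ \sup_{f^*\in\mc B_s(R)}\Pp\Big(\Erel[\hat f]\ge r_N\Big(\frac\theta s-\eps\Big)\Big)=1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bound \eqref{eq:BK} is proved for $\eta N^{m/2-1}\ge3\log(c/\eta)^{-m/2}$. On this whole range of confidence levels, \eqref{eq:main2} gives $N^{-1+o(1)}$. Sharpness refers to the constant $\theta/s$: we do not identify the risk up to a bounded factor, and $N_0$ is not explicit.
\end{remark}

\begin{remark}
Every series $\sum_wc_w\sig^w$ with $|c_w|\le C^{|w|}$ lies in some $\mc B_s(R)$ for each $s<1$. Indeed, H\"older's inequality gives $\sig^w\in\mc B_s(\|S^w\|_{L^2}^{1-s})$, and these radii decay faster than any exponential in $|w|$ by \eqref{eq:moments} below. Thus solutions of linear equations driven by $X$ are covered, whatever the size of their coefficients.
\end{remark}

\subsection{Finite-sample analysis for non-Gaussian paths}

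\begin{theorem}\label{thm:general}
Let $\|f^*\|_{\mc H}\le R$, let Assumption \ref{ass:noise} hold with $m=2$, and let $\eps\in(0,1)$. For $N\ge N_0$ and $\eta\in[1/N,1)$, the following bounds hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(i)] Suppose that the expected signature exists and $\sum_nu^n|\E S^{(n)}|<\infty$ for all $u>0$. For $\lambda_N=N^{-1+\eps}$,
\[
\Erel[f_N^{\lambda_N}]\le(8R^2+\sigma^2/\eta)\,N^{-1+\eps}.
\]
Here $N_0$ depends on $\eps$ and the law of $X$.
\item[(ii)] Suppose that $X$ is the Stratonovich lift of $(t,Z_t)$, where $Z$ is an It\^o process in $\R^d$ whose drift and diffusion coefficients are progressively measurable and bounded in operator norm by $K$. For $\lambda_N=N^{-1}\exp((\log N)^{2/3})$,
\[
\Erel[f_N^{\lambda_N}]\le(R^2+\sigma^2/\eta)\,r_N(\log\rho+\eps).
\]
Here $N_0$ depends only on $\eps,d,T,K$.
\end{enumerate}
\end{theorem}

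The hypothesis in (i) is the one under which Chevyrev and Lyons \cite{CL} show that the expected signature determines the law of the signature. For $K\ge1$ the class in (ii) contains Brownian motion, so the constant $\log\rho$ is optimal over this class by Theorem \ref{thm:main}(ii).

The next result shows that kernel moments cannot replace these hypotheses.

\begin{proposition}\label{prop:slow}
Let $d\ge2$, with noise as in Theorem \ref{thm:main}(ii). There is $c=c(R,\sigma)>0$ such that, for every large $N$, some law on time-augmented Lipschitz paths satisfies $k(X,X)\le16e^{2T}$ and
\[
\inf_{\hat f}\ \sup_{\|f^*\|_{\mc H}\le R}\Pp\big(\Erel[\hat f]\ge cN^{-1/2}\big)\ge1/2 .
\]
\end{proposition}

\subsection{Concentration inequalities}
We use two published inequalities. A bar denotes the average of $N$ i.i.d.\ copies.

\begin{theorem}[Fuk--Nagaev inequality, {\cite[Corollary 5.3]{MMMG}}]\label{thm:FN}
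Let $\zeta$ be a centered random element of a separable Hilbert space, $m\ge3$ an integer and $\eta\in(0,1)$. With probability at least $1-\eta$,
\[
|\bar\zeta|^2\le\frac{C_m}N\Big(\E|\zeta|^2\log\frac2\eta+\Big(\frac{\E|\zeta|^m}{\eta N^{m/2-1}}\Big)^{2/m}\Big).
\]
\end{theorem}

\begin{theorem}[Matrix Bernstein inequality, \cite{HKZ}]\label{thm:HKZ}
Let $W$ be a centered random symmetric matrix with $W\preceq1$, $\|\E W^2\|\le v$ and $\operatorname{Tr}\E W^2\le vD$. For $t>0$,
\[
\Pp\Big(\lambda_{\max}(\overline W)>\sqrt{2vt/N}+t/(3N)\Big)\le\frac{Dt}{e^t-t-1}.
\]
\end{theorem}

Theorem \ref{thm:HKZ} extends to self-adjoint Hilbert--Schmidt operators. Apply it to $PWP$ for finite-rank projections $P$ increasing to the identity, and use $(PWP)^2\preceq PW^2P$.

\appendix
\section{Proofs}

Constants $C$ may change from line to line.

\subsection{Bounding the effective dimension from above}

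Here and in the next subsection, $X$ is time-augmented fractional Brownian motion. We first cut the path into pieces that are images of bounded rough paths under a small family of matrices. Singular values are denoted by $\varsigma_i$.

\begin{lemma}\label{lem:pieces}
For every small $\gamma>0$ there is $C\ge1$ such that the following holds for all large $L$. There is a deterministic set $\mc M$ of at most $L^C$ matrices with
\begin{equation}\label{eq:schatten}
\sum_i\varsigma_i(M)^r\le\sum_{i=0}^dL^{-r(\beta_i-2\gamma)}\qquad(M\in\mc M,\ r>0),
\end{equation}
and, outside an event of probability at most $e^{-3L}$,
\begin{equation}\label{eq:factor}
S=(\Gamma(M_1)y_1)\cdots(\Gamma(M_l)y_l),\qquad l\le CL^{1-\gamma/3},\quad M_j\in\mc M,\quad|y_j|\le C .
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=H-\gamma$ and $p=1/\alpha$. Take $\gamma<1/8$ so small that $\alpha>1/4$, and that $\alpha>1/2$ if $H>1/2$. Apply (F4) to a set on which the $\alpha$-H\"older norm of $\mathbf B$ is bounded and, if $H\le1/2$, (F3) is valid. Outside an event of probability $e^{-3L}$ we get
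\[
B=\omega+h,\qquad\|\mathbf B(\omega)\|_{\alpha\text{-H\"ol}}\le C,\qquad\|h\|_{\mc K}^2\le6L .
\]
Divide $[0,T]$ into cells of length $\delta=T/\lceil L^{1-\gamma}\rceil$, and put $\chi=L^{-H+2\gamma}$. For large $L$ we have $\delta\le L^{-1+2\gamma}$ and $\delta^\alpha\le\chi$. Thus $\mathbf B(\omega)$ has $p$-variation norm at most $C\chi$ on each cell.

\textbf{Case $H\le1/2$.} Cut $[0,T]$ each time the $q$-variation of $h$ since the previous cut reaches $\delta^H$. By (F3) and superadditivity, the number of cuts is at most
\[
C(\sqrt L\,\delta^{-H})^q\le CL^{1-\gamma Hq}\le CL^{1-\gamma/3}.
\]
Add the endpoints of the cells. Each resulting interval $J$ has $|J|\le\delta$, and (F3) gives $\|\mathbf B\|_{p\text{-var};J}\le C\chi$. Let $M=\operatorname{diag}(\delta,\chi,\dots,\chi)$. The signature of $M^{-1}X|_J$ has norm at most $C$, so Chen's identity proves the claim with $\mc M=\{M\}$.

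\textbf{Case $H>1/2$.} Divide each cell $I$ into $\nu_I=1+\lfloor\mathsf e_h(I)/L^\gamma\rfloor$ equal intervals. By (F2) there are at most $CL^{1-\gamma}$ intervals in total. Let $J\subset I$ be one of them, and let $\Delta$ be the increment of $h$ on $J$. By the Cauchy--Schwarz inequality and $H>1/2$,
\begin{align*}
|\Delta|&\le(|J|\,\mathsf e_h(I))^{1/2}\le(\delta L^\gamma)^{1/2}\le CL^{-1/2+\gamma},\\
\int_J\Big|\dot h-\frac\Delta{|J|}\Big|&\le\Big(\iint_{J^2}|\dot h_t-\dot h_u|^2\Big)^{1/2}\le|J|^H\mathsf e_h(I)^{1/2}\le\delta^HL^{\gamma/2}\le\chi .
\end{align*}
Round $\Delta$ to a nearest point $g\in\chi\mathbb Z^d$, and define
\[
M(\tau,x)=(|J|\tau,\ \tau g+\chi x),\qquad(\tau,x)\in\R\times\R^d .
\]
Coordinate $0$ of $M^{-1}X|_J$ increases by $1$. Its space part is $\chi^{-1}(\omega_t+h_t-tg/|J|)$, which has $p$-variation at most $C$. Hence its signature is bounded, and \eqref{eq:factor} follows. The pair $(|J|,g)$ ranges over a deterministic set of size at most $L^C$.

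It remains to check \eqref{eq:schatten}. The matrix $M$ has $d-1$ singular values equal to $\chi$. The other two, $\varsigma\ge\varsigma'$, are those of $\left(\begin{smallmatrix}|J|&0\\|g|&\chi\end{smallmatrix}\right)$. Put $u=L^{-1/2+2\gamma}$ and $u'=L^{-H-1/2+2\gamma}$. For large $L$,
\[
\varsigma\le|J|+|g|+\chi\le u,\qquad\varsigma\varsigma'=|J|\chi\le uu'.
\]
Expanding $(u^r-\varsigma^r)(u^r-\varsigma'^r)\ge0$ gives $\varsigma^r+\varsigma'^r\le u^r+u'^r$, as required.
\end{proof}

Letting $r\to\infty$ in \eqref{eq:schatten} shows that $\max_{\mc M}\|M\|\to0$ as $L\to\infty$. The norm $\sum_nu^n|y^{(n)}|$ is submultiplicative. For fixed $u$ and large $L$, \eqref{eq:factor} therefore bounds this norm of $S$ by $(2C)^l=e^{o(L)}$, outside an event of probability $e^{-3L}$. Consequently,
\begin{equation}\label{eq:moments}
\sum_nu^n|S^{(n)}|\in L^q\qquad\text{for all }u,q\in[1,\infty).
\end{equation}

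\begin{proof}[Proof of Theorem \ref{thm:spectrum}, upper bound]
Fix $\theta'>\theta$, choose $\gamma$ with $\sum_ie^{-2\theta'(\beta_i-2\gamma)}<1$, and set $r=2\theta'/\log L$. Since $2^r\to1$, \eqref{eq:schatten} gives a constant $\kappa<1$ such that $\sum_i\varsigma_i(2M)^r\le\kappa$ for all $M\in\mc M$ and large $L$.

Let $l_0=CL^{1-\gamma/3}$, and fix a tuple $(M_1,\dots,M_l)$ with $l\le l_0$. On the Hilbert tensor product $\mc F^{\otimes l}$ define
\[
G=\Gamma(2M_1)\otimes\dots\otimes\Gamma(2M_l),\qquad\Pi(y_1\otimes\dots\otimes y_l)=\Gamma(\tfrac12)(y_1\cdots y_l).
\]
Then \eqref{eq:factor} reads $S=\Pi G(y_1\otimes\dots\otimes y_l)$. A word of length $n$ splits into $l$ consecutive, possibly empty, words in at most $2^{n+l}$ ways. Hence $\|\Pi\|^2\le\sup_n4^{-n}2^{n+l}=2^l$. Moreover,
\[
\sum_i\varsigma_i(G)^r=\prod_{j\le l}\ \sum_{n\ge0}\Big(\sum_i\varsigma_i(2M_j)^r\Big)^n\le(1-\kappa)^{-l}.
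\]
Put $\tau=(2C)^{-l_0}e^{-L/2}$. Keeping only the singular values above $\tau$ gives an operator $G_0$ of rank at most $(1-\kappa)^{-l_0}\tau^{-r}$ with $\|G-G_0\|\le\tau$. Whenever \eqref{eq:factor} holds with this tuple, $S$ is within $e^{-L/2}$ of the range of $\Pi G_0$.

Let $E$ be the sum of these ranges over the at most $l_0L^{Cl_0}$ tuples. It is deterministic, and
\[
\log\dim E\le rL/2+O(l_0\log L)=(\theta'+o(1))L/\log L .
\]
By \eqref{eq:moments}, $\E\operatorname{dist}(S,E)^2\le e^{-L}+(\E|S|^4)^{1/2}e^{-3L/2}\le2e^{-L}$ for large $L$. Now \eqref{eq:width} gives $\mc N(e^{-L})\le\dim E+2$. Finally let $\theta'\downarrow\theta$.
\end{proof}

\subsection{Bounding the eigenvalues from below}

A word has \emph{content} $\bn=(n_0,\dots,n_d)$ if each letter $i$ occurs $n_i$ times. Let $V_\bn$ be the span of these words. Let $\bn'$ be $\bn$ with $n_0$ and $n_1$ exchanged. For smooth $h$ write
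\[
P_c(h)=\langle c,\sig(t,h_t)\rangle,\qquad[c]_u=\sup\{|P_c(h)|:h\text{ smooth},\ \|h\|_{\mc K}\le u\}.
\]
The first lemma reduces the problem to smooth paths and quantifies the effect of a drift.

\begin{lemma}\label{lem:shift}
Let $n=\sum_in_i$. The following hold for all $c\in V_\bn$ and $u>0$.
\begin{enumerate}
\item[(a)] $[c]_u\le3^{n+1}e^{u^2/2}\|f_c\|_{L^2}$.
\item[(b)] If $n_0\le n_1$, there is a linear bijection $U:V_\bn\to V_{\bn'}$, depending only on $\bn$, with $|Uc|\ge|c|$ and $u^{n_1-n_0}[Uc]_u\le3^{n+1}[c]_{Cu}$. Here $C=C(H,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ has coefficients bounded by $3^{n+1}$. Indeed, its Chebyshev coefficients are bounded by $2$, and the coefficients of the $j$th Chebyshev polynomial are bounded by $3^j$.

(a) Evaluate $f_c$ on the time-augmented lift of $B+vh$. The result is a polynomial in $v$ of degree at most $n-n_0$, whose coefficient of $v^{n-n_0}$ is $P_c(h)$. This is clear for smooth approximations of $B$ and passes to the limit. By the Cameron--Martin theorem and the Cauchy--Schwarz inequality, its expectation is bounded by $e^{u^2/2}\|f_c\|_{L^2}$ when $|v|\le1$ and $\|h\|_{\mc K}\le u$. Apply the coefficient bound.

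(b) Let $D$ send a word to the sum of all words obtained by changing one letter $1$ into $0$. With $e_1$ the first unit vector,
\[
P_c(h+vte_1)=P_{\exp(vD)c}(h).
\]
Put $\nu=n_1-n_0$ and $U=D^\nu/\nu!$. The coefficient of $v^\nu$ in $P_c(h+vute_1)$ is $u^\nu P_{Uc}(h)$. The path $te_1$ lies in $\mc K$ by (F1), so the coefficient bound gives the second inequality.

The remaining claims follow from the classical $\mathfrak{sl}_2$ argument for inclusion matrices; compare \cite{Pro}. The commutator $[D,D^*]$ multiplies a word by its number of $0$'s minus its number of $1$'s. Thus $D,D^*$ define a representation of $\mathfrak{sl}_2$ on the words of length $n$ with the given $n_2,\dots,n_d$. It splits orthogonally into irreducible components, and $V_\bn,V_{\bn'}$ are the eigenspaces of $[D,D^*]$ for $-\nu,\nu$. A component meets these spaces exactly when its highest weight is $\nu+2j$ with $j\ge0$, and it then meets each in a line. Between these lines $U$ multiplies norms by $\binom{\nu+j}\nu\ge1$.
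\end{proof}

Next we build a large subspace from independent perturbations on short intervals.

\begin{lemma}\label{lem:blocks}
Fix $\bn$ with $n_0,n_1\ge1$, and put $a=n_0$ and $b=n_1+\dots+n_d$. Let $\mc U$ be the set of words of content $\bn$ that begin with $1$ and end with $0$. Let $\mc U^l$ be the set of concatenations of $l$ such words. There is $C=C(\bn,H,T)\ge1$ such that
\[
[c]_{C\sqrt l}\ge C^{-l}\,l^{-l(a+Hb)}|c|\qquad\text{for all }l\ge1,\ c\in\operatorname{span}\mc U^l .
\]
\end{lemma}

\begin{proof}
In Steps 1 and 2 the time interval is $[0,1]$. A \emph{bump} is an element of $C_c^\infty((0,1);\R^d)$. Let $\mc V$ be the set of words $v$ with $b(v)=b$ and $a(v)<a$.

\textbf{Step 1.} We show that, as functions of a bump, the $P_u$ with $u\in\mc U$ are linearly independent modulo the span of the $P_v$ with $v\in\mc V$. Suppose that $P_c=P_{c'}$ on bumps, where $c\in\operatorname{span}\mc U$ and $c'\in\operatorname{span}\mc V$.

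Let $h_0=0$ and let $\dot h$ be a bump. Turn $h$ into a bump by returning to zero along a straight line just before time $1$. As the duration of the return vanishes, the signature tends to $\sig(t,h_t)\exp(-h_1)$. The second factor does not change coordinates ending in $0$. By the shuffle identity, it turns any other coordinate into a fixed linear combination of coordinates with the same content. Hence $P_c(h)=P_{c''}(h)$ for all such $h$, with a fixed $c''\in\operatorname{span}\mc V$.

For $w=0^{a_0}i_10^{a_1}\cdots i_b0^{a_b}$ we have, with $t_0=0$ and $t_{b+1}=1$,
\begin{equation}\label{eq:kernel}
P_w(h)=\int_{0<t_1<\dots<t_b<1}\ \prod_{j=0}^b\frac{(t_{j+1}-t_j)^{a_j}}{a_j!}\ \dd h^{i_1}_{t_1}\cdots\dd h^{i_b}_{t_b}.
\end{equation}
Take $\dot h=\sum_jx_j\phi_je_{i_j}$, where the $\phi_j$ approximate point masses at $t_1<\dots<t_b$, and extract the coefficient of $x_1\cdots x_b$. This shows that the polynomial integrands of $P_c$ and $P_{c''}$ agree for each $(i_1,\dots,i_b)$. Words in $\mc U$ have $a_0=0$. Their integrands are distinct monomials of degree $a$ in the affine coordinates $t_2-t_1,\dots,1-t_b$. Words in $\mc V$ give polynomials of smaller degree. Hence $c=0$.

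\textbf{Step 2.} By Step 1, for each $u\in\mc U$ there is a finite linear combination $\Lambda_u$ of evaluations at bumps such that
\[
\Lambda_uP_{u'}=\mathbf 1_{u=u'}\quad(u'\in\mc U),\qquad\Lambda_uP_v=0\quad(v\in\mc V).
\]
Replace each evaluation $F\mapsto F(\psi)$ by $F\mapsto\frac1{b!}\sum_{j=0}^b(-1)^{b-j}\binom bjF(j\psi)$. Since $P_v$ is homogeneous of degree $b(v)$, this preserves the identities above. It also gives $\Lambda_uP_v=0$ whenever $b(v)<b$.

\textbf{Step 3.} Let $\delta=T/l$. Given $\psi_1,\dots,\psi_l$ from the finite set of bumps used in Step 2, put $h_t=\delta^H\psi_j(t/\delta-j+1)$ on $[(j-1)\delta,j\delta]$. By (F1), $\|h\|_{\mc K}\le C\sqrt l$. For $w\in\mc U^l$, Chen's identity and scaling give
\[
P_w(h)=\delta^{l(a+Hb)}\sum_{w=v_1\cdots v_l}\ \prod_jP_{v_j}(\psi_j).
\]
Apply $\Lambda_{u_j}$ in the variable $\psi_j$, for every $j$. A surviving term has $b(v_j)\ge b$ for all $j$, hence $b(v_j)=b$ for all $j$. It then has $a(v_j)\ge a$ for all $j$, hence $a(v_j)=a$. So the $v_j$ are the $l$ blocks of $w$, and the result is $\delta^{l(a+Hb)}\mathbf 1_{w=u_1\cdots u_l}$.

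By linearity, $\delta^{l(a+Hb)}|c_w|\le C^l[c]_{C\sqrt l}$ for each $w\in\mc U^l$. We conclude using $|c|\le|\mc U|^{l/2}\max_w|c_w|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}, lower bound]
The numbers $p_i=e^{-2\theta\beta_i}$ sum to one. Fix a large $K$ and set $n_i=\lceil Kp_i\rceil$, so that $1\le n_0\le n_1$. Put
\[
\kappa=\sum_in_i\beta_i,\qquad Q=\frac{(n_0+\dots+n_d-2)!}{(n_0-1)!\,(n_1-1)!\,n_2!\cdots n_d!}.
\]
We claim that for every $l$ there is a subspace of $V_{l\bn}$ of dimension $Q^l$ on which
\begin{equation}\label{eq:coercive}
\|f_c\|_{L^2}\ge C^{-l}l^{-\kappa l}|c|,
\end{equation}
with $C$ independent of $l$.

For $H\le1/2$ this follows from Lemma \ref{lem:blocks} and Lemma \ref{lem:shift}(a). For $H>1/2$, apply Lemma \ref{lem:blocks} to $\bn'$, and take the preimage of its subspace under $U:V_{l\bn}\to V_{l\bn'}$. Lemma \ref{lem:shift}(b), with $u=C\sqrt l$, gains the factor $l^{l(n_1-n_0)/2}$. Lemma \ref{lem:shift}(a) then gives \eqref{eq:coercive}, because
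\[
n_1+H(n_0+n_2+\dots+n_d)-\tfrac12(n_1-n_0)=\kappa .
\]

Since $\|f_c\|_{L^2}^2=\langle c,\Sigma c\rangle$, the min--max principle gives $\mu_{Q^l}\ge C^{-2l}l^{-2\kappa l}$. For $l=\lfloor(1-\eps)L/(2\kappa\log L)\rfloor$ and large $L$, this is at least $e^{-L}$. Letting $\eps\downarrow0$,
\[
\liminf_{L\to\infty}\frac{\log L}L\log n(e^{-L})\ge\frac{\log Q}{2\kappa}.
\]
By Stirling's formula, the right side tends to $-\sum_ip_i\log p_i/(2\sum_ip_i\beta_i)=\theta$ as $K\to\infty$. Together with $n(\lambda)\le2\mc N(\lambda)$ and the upper bound, this proves the theorem.
\end{proof}

\subsection{Computing the Brownian spectrum}

The relation between time-augmented It\^o signatures and polynomial chaos kernels is known; see \cite{CFLLOT,HSSWZ}. We combine it with the following theorem of Derriennic \cite{Der}. Let $B_\alpha$, $|\alpha|=a$, be the Bernstein polynomials of degree $a$ on a $b$-dimensional simplex. The operator $f\mapsto\sum_\alpha B_\alpha\int B_\alpha f/\int B_\alpha$ acts on the orthogonal polynomials of degree $j$ as multiplication by $\frac{a!(a+b)!}{(a-j)!(a+b+j)!}$ if $j\le a$, and as zero otherwise.

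\begin{proof}[Proof of Proposition \ref{prop:bessel}]
Let $\tilde S$ be the It\^o signature, and put $\mc T_u=\sum_wu^{2a(w)+b(w)}\tilde S^w\otimes\tilde S^w$, acting on $L^2$. By the chaos expansion, $L^2$ is the orthogonal sum, over sequences $(i_1,\dots,i_b)$ of space letters, of the $L^2$ spaces of the simplices $\{0<t_1<\dots<t_b<T\}$.

The chaos kernel of $\tilde S^w$ is the integrand in \eqref{eq:kernel} with $t_{b+1}=T$. It equals $T^aB_\alpha/a!$, where $\alpha=(a_0,\dots,a_b)$. Also $\int B_\alpha=T^ba!/(a+b)!$. Hence $\mc T_u$ acts on orthogonal polynomials of degree $j$ as multiplication by
\[
\sum_{a\ge j}\frac{(uT)^{2a+b}}{(a-j)!\,(a+b+j)!}=I_{b+2j}(2uT).
\]
The multiplicities, indexed by $b+2j$, have generating function $\sum_b(dx/(1-x^2))^b=\sum_nF_nx^n$. Taking $u=1$ proves the first claim.

The It\^o--Stratonovich conversion gives $S=\Phi\tilde S$, where $\Phi$ is the algebra automorphism that fixes the space letters and sends $0$ to $0+\frac12\sum_{i\ge1}ii$. Both $\Phi$ and $\Phi^{-1}$ preserve weight. On words of weight $n$ they have $\ell^1$ operator norm at most $(1+d/2)^n$, and so Euclidean operator norm at most $C^{n/2}$. From $\langle f,\mc Tf\rangle=|\Phi\,\E[f\tilde S]|^2$ we obtain $\mc T_{1/C}\preceq\mc T\preceq\mc T_C$. As $I_n(x)$ decreases in $n$, the min--max principle finishes the proof.
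\end{proof}

\subsection{Computing the finite-sample error}

Put $z=(\Sigma+\lambda)^{-1/2}S$ and
\[
\ell_\lambda=|z|^2=\sum_j\frac{\mu_j}{\mu_j+\lambda}\varphi_j(X)^2,\qquad\text{so that}\quad\E\ell_\lambda=\mc N(\lambda).
\]
Let $c_\lambda=(\Sigma+\lambda)^{-1}\E[YS]$ and $g=f^*-f_{c_\lambda}$. Define the centered variables
\[
\zeta=(Y-f^*(X))z,\qquad\xi=g(X)z-\E[g(X)z].
\]
Assumption \ref{ass:noise} gives
\begin{equation}\label{eq:zeta}
\E|\zeta|^2\le\sigma^2\mc N(\lambda),\qquad\E|\zeta|^m\le\sigma^m\E\ell_\lambda^{m/2}.
\end{equation}

\begin{lemma}\label{lem:ridge}
Let $N$ exceed an absolute constant, put $v=N/\log^2N$, and suppose that
\begin{equation}\label{eq:lev}
\E[\ell_\lambda\mathbf 1_{\ell_\lambda>v}]\le1/4 .
\end{equation}
Outside an event of probability at most $\mc N(\lambda)\exp(-\log^2N/100)$,
\begin{align}
\Erel[f_N^\lambda]^{1/2}&\le\|g\|_{L^2}+2|\bar\xi|+2|\bar\zeta|,\label{eq:dec1}\\
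\Erel[f_N^\lambda]&\le8\lambda R^2+8|\bar\zeta|^2\qquad\text{if }\|f^*\|_{\mc H}\le R.\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
Let $z'=z\mathbf 1_{\ell_\lambda\le v}$ and $W=\E[z'\otimes z']-z'\otimes z'$. Then $W\preceq1$ and $\E W^2\preceq v\Sigma(\Sigma+\lambda)^{-1}$. Theorem \ref{thm:HKZ} with $t=\log^2N/50$ gives $\overline W\preceq1/4$ outside an event of the stated probability. In that case, by \eqref{eq:lev},
\[
(\Sigma+\lambda)^{-1/2}(\Sigma-\widehat\Sigma)(\Sigma+\lambda)^{-1/2}\preceq\overline W+\E[z\otimes z\,\mathbf 1_{\ell_\lambda>v}]\preceq\tfrac12 .
\]
Therefore $\|\Sigma^{1/2}(\widehat\Sigma+\lambda)^{-1}(\Sigma+\lambda)^{1/2}\|\le2$. Since $\lambda c_\lambda=\E[g(X)S]$,
\[
(\widehat\Sigma+\lambda)(\hat c-c_\lambda)=(\Sigma+\lambda)^{1/2}(\bar\xi+\bar\zeta),
\]
which proves \eqref{eq:dec1}. If $f^*=f_c$ with $|c|\le R$, then $(\widehat\Sigma+\lambda)(\hat c-c)=(\Sigma+\lambda)^{1/2}\bar\zeta-\lambda c$, which proves \eqref{eq:dec2}.
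\end{proof}

\begin{lemma}\label{lem:embed}
For fractional Brownian paths and every $q\in[1,\infty)$, we have $\|\ell_\lambda\|_{L^q}\le\lambda^{-o(1)}$ as $\lambda\to0$. Moreover, $K_\gamma=\sum_j\mu_j^\gamma\varphi_j(X)^2$ lies in $L^q$ for every $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments} there is $n=o(\log(1/\lambda))$ such that the part of $S$ above level $n$ has $L^{2q}$ norm at most $\sqrt\lambda$. The coordinates of the remaining part lie in the Wiener chaoses of order at most $n$, being limits in probability of Gaussian polynomials of that degree. Such variables satisfy $\|F\|_{L^{2q}}\le(2q-1)^{n/2}\|F\|_{L^2}$ \cite[Chapters 5 and 6]{Jan}. By Minkowski's inequality this extends to Hilbert-valued $F$. Using Theorem \ref{thm:spectrum},
\[
\|\ell_\lambda\|_{L^q}^{1/2}\le1+(2q-1)^{n/2}\big(\mc N(\lambda)^{1/2}+1\big)=\lambda^{-o(1)}.
\]
For the second claim, write $K_\gamma=c_\gamma\int_0^\infty\ell_\lambda\lambda^{\gamma-1}\dd\lambda$. The integral converges in $L^q$, by the first claim near zero and by $\ell_\lambda\le|S|^2/\lambda$ elsewhere.
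\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\lambda=N^{-1/s}$. Condition \eqref{eq:lev} holds for large $N$, because $\E\ell_\lambda^2/v\to0$ by Lemma \ref{lem:embed}. So \eqref{eq:dec1} fails with probability at most $N^{-A-1}$.

Write $f^*=\sum_jx_j\varphi_j$, so that $g=\sum_j\frac\lambda{\mu_j+\lambda}x_j\varphi_j$. Put $\gamma=s/4$. The inequality $\lambda\mu^t/(\mu+\lambda)\le\lambda^t$ for $t\in[0,1]$, together with the Cauchy--Schwarz inequality, gives
\[
\|g\|_{L^2}^2\le R^2\lambda^s=R^2/N,\qquad g(X)^2\le R^2\lambda^{s-\gamma}K_\gamma,\qquad\ell_\lambda\le\lambda^{-\gamma}K_\gamma .
\]
Hence $(\E|\xi|^q)^{2/q}\le C_qR^2\lambda^{s-2\gamma}=C_qR^2N^{-1/2}$ for all $q\ge2$. Apply Theorem \ref{thm:FN} to $\xi$, with an integer moment $q\ge2A+4$. Outside an event of probability $N^{-A-1}$,
\[
|\bar\xi|^2\le CR^2N^{-3/2}\log N\le R^2/N .
\]
Thus, for large $N$ and with probability at least $1-\eta/2$,
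\[
\Erel[f_N^\lambda]\le18R^2/N+8|\bar\zeta|^2 .
\]
Theorem \ref{thm:spectrum} gives $\mc N(\lambda)/N=r_N(\theta/s+o(1))$. Markov's inequality and \eqref{eq:zeta} now prove \eqref{eq:main1}.

For \eqref{eq:main2}, apply Theorem \ref{thm:FN} to $\zeta$ instead, using \eqref{eq:zeta} and $\E\ell_\lambda^{m/2}\le N^{o(1)}$. Constants and the factor $\log(4/\eta)=O(\log N)$ are absorbed by $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
In both cases $\lambda=\lambda_N\ge1/N$, so $\mc N(\lambda)\le N\E|S|^2$ and
\begin{equation}\label{eq:trunc}
\E[\ell_\lambda\mathbf 1_{\ell_\lambda>v}]\le N(\lambda v)^{1-q}\,\E|S|^{2q}\qquad(q\ge1).
\end{equation}
Once \eqref{eq:lev} is checked, \eqref{eq:dec2} and Markov's inequality give, for large $N$ and with probability at least $1-\eta$,
\begin{equation}\label{eq:oracle}
\Erel[f_N^\lambda]\le8\lambda R^2+\frac{16\sigma^2\mc N(\lambda)}{\eta N}.
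\end{equation}

(i) Let $|w|=n$ and let $q$ be even. By the shuffle identity, $(S^w)^q$ is a sum of at most $q^{qn}$ coordinates of level $qn$. Hence $\|S^w\|_{L^q}\le q^n|\E S^{(qn)}|^{1/q}$, and \eqref{eq:moments} holds. With a large fixed $q$, \eqref{eq:trunc} implies \eqref{eq:lev}. Taking for $E$ in \eqref{eq:width} the levels up to a suitable $n=o(\log N)$ gives $\mc N(\lambda)\le N^{o(1)}$. Insert this in \eqref{eq:oracle}.

(ii) Let $S_t$ be the signature on $[0,t]$. We claim that, for $q\ge2$ and $w$ of weight $n$,
\begin{equation}\label{eq:ito}
\|S_t^w\|_{L^q}\le(C\sqrt q)^n\,t^{n/2}/\sqrt{n!},\qquad C=C(K,T).
\end{equation}
With $Z^0_t=t$, the It\^o form of the signature equation is
\[
S^{wij}_t=\int_0^tS^{wi}\,\dd Z^j+\frac12\int_0^tS^w\,\dd[Z^i,Z^j].
\]
An integral against $\dd Z^j$, $j\ge1$, raises the weight by one. By the Burkholder--Davis--Gundy inequality,
\[
\Big\|\int_0^tF\,\dd Z^j\Big\|_{L^q}\le(c\sqrt q+\sqrt T)K\Big(\int_0^t\|F_u\|_{L^q}^2\dd u\Big)^{1/2},
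\]
with $c$ absolute. Integrals against time or against a nonzero bracket raise the weight by two, and
\[
\int_0^t\frac{u^{(n-2)/2}}{\sqrt{(n-2)!}}\,\dd u\le\frac{2t^{n/2}}{\sqrt{n!}}.
\]
So \eqref{eq:ito} follows by induction on $n$.

Summing \eqref{eq:ito} over words and using $\sum_nx^n/\sqrt{n!}\le\sqrt2e^{x^2}$ gives $\E|S|^{2q}\le e^{Cq^2}$. For $q=\sqrt{\log N}$, the right side of \eqref{eq:trunc} is at most $\exp(C\log N-\frac12(\log N)^{7/6})$ for large $N$. Hence \eqref{eq:lev} holds.

Let $E$ be spanned by the words of weight at most $n$. By \eqref{eq:width} and \eqref{eq:ito}, $\mc N(\lambda)\le C\rho^n+NC^n/n!$. The last term is at most $1$ for some $n=(1+o(1))\log N/\log\log N$. Since $\lambda=r_N(o(1))$, the claim follows from \eqref{eq:oracle}.
\end{proof}

\subsection{Minimax lower bounds}

\begin{lemma}\label{lem:fano}
Let the noise be Gaussian with variance $\sigma^2$ and independent of $X$. If $J\ge8$ and $0<J\tau^2\le R^2\mu_J^s$, then every estimator satisfies
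\[
\sup_{f^*\in\mc B_s(R)}\Pp\big(\Erel[\hat f]\ge J\tau^2/32\big)\ge1-\frac{6N\tau^2}{\sigma^2}-\frac8J .
\]
\end{lemma}

\begin{proof}
This is the usual testing argument \cite[Chapter 2]{Tsy}. By the Varshamov--Gilbert lemma, there are at least $2^{J/8}$ vectors $x\in\{0,1\}^J$ with mutual Hamming distances at least $J/8$. The functions $\tau\sum_{j\le J}x_j\varphi_j$ lie in $\mc B_s(R)$, and their squared distances are at least $J\tau^2/8$. The Kullback--Leibler divergences between the laws of the samples are at most $NJ\tau^2/(2\sigma^2)$. By Fano's inequality, every test has maximal error probability at least
\[
1-\frac{NJ\tau^2/(2\sigma^2)+\log2}{(J/8)\log2}.
\]
Apply this to the test that selects the function nearest to $\hat f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume $\eps<\theta/s$. Take $J=\lceil Nr_N(\theta/s-\eps/2)\rceil$ and $\tau^2=1/(N\log N)$. Put $c=s\eps/(4\theta)$. For large $N$, Theorem \ref{thm:spectrum} gives $n(N^{-(1-c)/s})\ge J$, that is, $\mu_J^s\ge N^{-1+c}$. As $J\tau^2=N^{-1+o(1)}$, Lemma \ref{lem:fano} applies. Its probability bound tends to one, and $J\tau^2/32\ge r_N(\theta/s-\eps)$ for large $N$.
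\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $J=\lceil\sqrt N\rceil$. Since $d\ge2$, there are orthonormal Lie polynomials $y_1,\dots,y_J$ in the space letters, homogeneous of a common degree $n$. By Chow's theorem \cite[Chapter 7]{FV}, some Lipschitz path has signature $1+y_j$ up to level $n$.

Scale this path by $l^{-1/n}$ and concatenate $l$ copies. Level $n$ of the new signature is still $y_j$. The sum of the norms of all its levels is at most $(1+1/l+O(l^{-1-1/n}))^l\le3$ for large $l$. Run through the new path in a short initial time interval and then keep it constant. If the interval is short enough, the time-augmented signature has norm at most $4e^T$.

Let $X$ be uniform on these $J$ paths. For $c$ in the span of the $y_j$ we have $\|f_c\|_{L^2}^2=|c|^2/J$, so $\mu_J\ge1/J$. Apply Lemma \ref{lem:fano} with $s=1$ and $\tau^2=\min(R^2/4,\sigma^2/24)/N$.
\end{proof}

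\end{document}
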